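\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large On Fixed Points of Set-Valued Maps on Compact Convex Sets that Contract Only Where Convexity Fails, with an Application to Pure Nash Equilibrium}

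\bigskip\bigskip

\textbf{Abstract}
\end{center}

\noindent Let $F$ be a set-valued map with a closed graph from a compact convex subset of a normed space to itself. Call $x$ spurious if it lies in the closed convex hull of $F(x)$ but not in $F(x)$. We prove that $F$ has a fixed point if it is a pointwise contraction, with a common modulus $\beta<1$, at the spurious points alone, and its values there have bounded affine dimension. The last condition is automatic in $\R^n$, where Kakutani's theorem falls under the case of no spurious points. Without the dimension bound, a fixed point exists if $\beta<1/3$ (or $\beta<1/\sqrt2$ in inner product spaces), and also if $F$ is pointwise nonexpansive wherever its value is not convex. No constant above one is sufficient. We derive corresponding conditions for pure Nash equilibrium in games without quasiconcave payoffs.

\section{Introduction}

Existence proofs for Nash equilibrium commonly follow one of two routes. The theorems of Kakutani (1941), Glicksberg (1952), and Fan (1952) allow best responses to react arbitrarily strongly to the other players, but require every best response set to be convex. The theorem of Nadler (1969) allows these sets to have any shape, but requires the reaction to be contractive everywhere. Loch-Temzelides (2022) pursued the second route with a pointwise version of the contraction property, imposed at every point of the domain.

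Once contraction is a property of individual points, as convexity of the value is, we can ask at which points it is needed. Kakutani's argument, applied to the convex hull of a map $F$, always gives a point $x\in\cco F(x)$. It falls short only if $x\notin F(x)$, in which case we call $x$ \textit{spurious}. Our main result, Theorem \ref{main}, shows that the contraction property is needed only at these points. In finite dimensions it reads as follows: \textit{a set-valued map with a closed graph from a compact convex set to itself has a fixed point if it is a pointwise contraction, with a common modulus $\beta<1$, at each spurious point.} Only one of the two inequalities contained in the Hausdorff distance is used. The map may expand distances, or be discontinuous, arbitrarily close to the spurious points.

The theorem holds in any normed space, provided that the values at the spurious points have bounded affine dimension. We also give two results that need no such bound. In Proposition \ref{mixed}, the map is at each point either convex-valued or pointwise nonexpansive. On compact convex subsets of normed spaces, this contains both the Kakutani-Glicksberg theorem and the contraction theorems above, and it extends to compact metric spaces of global nonpositive curvature. In Proposition \ref{small}, contraction is again assumed only at the spurious points, with a smaller modulus.

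As an application, we consider games whose best responses need not be convex. For a pure equilibrium to exist, it is enough that the best response be contractive at the equilibria of the convexified game, with a common modulus. The strategy sets can be arbitrary compact metric spaces, as long as the players affect one another through finitely many real statistics.

\section{Review of Main Concepts}

Fixed points of single-valued pointwise contractions on rectifiably path-connected spaces were obtained by Hu and Kirk (1978), with a correction by Jungck (1982), and by Ciesielski and Jasinski (2016). Loch-Temzelides (2022) treats the set-valued case. These results allow more general domains than ours, but constrain the map at every point. On the topological side, Eilenberg and Montgomery (1946) weakened convexity of the values to acyclicity, again at every point. The direction preserving conditions of Herings, van der Laan, Talman, and Yang (2008) and Shmalo (2018) dispense with continuity or convexity by, in effect, excluding spurious points. Cubiotti and Di Bella (2001) used set-valued contractions to extend Schauder's theorem for single-valued maps. For differential inclusions, a point-by-point alternative between convexity and continuity goes back to Olech (1975). To our knowledge, neither the alternative between convexity and contraction nor the restriction to spurious points has been considered before.

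Our arguments start from a fixed point of the convexified map, which is an average of points in its own value, and gradually shift all the weight to one of these points. When the map is a contraction on a neighborhood, this is an instance of the continuation method of Frigon and Granas (1994). When it contracts only at the spurious points, Nadler's iteration is unavailable, since its first step can leave the set on which anything is assumed. Section 4 develops a substitute.

Throughout, $X$ is a nonempty compact convex subset of a real normed space, and $K(X)$ is the family of its nonempty compact subsets. We write $B_r(x)$ for a closed ball, $d(y,A)$ for the distance from a point to a set, $H$ for the Hausdorff distance, $\co A$ and $\cco A$ for the convex hull and its closure, and $\dim A$ for the dimension of the affine hull. \textit{The map $F:X\to K(X)$ is always assumed to have a closed graph.} Its set of fixed points, $\Fix(F):=\{x:x\in F(x)\}$, is then closed.

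By Kakutani's theorem we mean the version of Glicksberg (1952) and Fan (1952): \textit{if $D$ is a nonempty compact convex subset of a normed space and $T:D\to K(D)$ has a closed graph and convex values, then $\Fix(T)\neq\varnothing$.} A map $T$ with values in $K(X)$ has a closed graph if and only if, for all $x$ and $\epsilon>0$, the set $T(x')$ lies within $\epsilon$ of $T(x)$ for $x'$ near $x$. Thus closed convex hulls and convex combinations of such maps again have closed graphs.

\begin{definition}
A point $x\in X$ is a \textbf{relaxed fixed point} of $F$ if $x\in\cco F(x)$. We let $\Rel(F)$ be the set of these points. The points of $\Rel(F)\setminus\Fix(F)$ are \textbf{spurious}.
\end{definition}

The set $\Rel(F)$ is compact, and it is nonempty by Kakutani's theorem. If $F(x)$ is convex, then $x$ is not spurious.

\begin{definition}
Let $\beta\in[0,1)$. The map $F$ is a \textbf{lower pointwise contraction of modulus $\beta$ at $x$} if for every $y\in F(x)$ there is a neighborhood $W$ of $x$ in $X$ such that
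\begin{equation}\label{lower}
d(y,F(x'))\le\beta\|x'-x\|\qquad\text{for all }x'\in W.
\end{equation}
If this holds with $\beta=1$, then $F$ is \textbf{lower pointwise nonexpansive at $x$}.
\end{definition}

A pointwise contraction at $x$ in the sense of Loch-Temzelides (2022) satisfies $H(F(x),F(x'))\le\beta\|x'-x\|$ for $x'$ near $x$. This implies (\ref{lower}), with $W$ independent of $y$. In variational analysis, (\ref{lower}) is known as inner calmness; see Benko (2021).

\section{Fixed Points of Maps that Are Convex-Valued or Nonexpansive at Each Point}

We begin with the simpler case, in which (\ref{lower}) is assumed wherever the value is not convex. Let $U:=\{x\in X:F(x)\text{ is not convex}\}$.

\begin{lemma}\label{open}
Suppose that (\ref{lower}) holds, with the same $\beta\in[0,1]$, for all $x\in U$ and $y\in F(x)$. Then: (a) $U$ is open in $X$; (b) $H(F(x),F(x'))\le\beta\|x-x'\|$ whenever the segment $[x,x']$ lies in $U$.
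\end{lemma}

\begin{proof}
\textit{(a)} Let $x\in U$. Since $F(x)$ is closed and not convex, it contains two points $y,z$ but not their midpoint. Suppose that $x_n\to x$ with $F(x_n)$ convex. By (\ref{lower}) there are $y_n,z_n\in F(x_n)$ with $y_n\to y$ and $z_n\to z$. Their midpoints lie in $F(x_n)$, contradicting the closed graph.

\textit{(b)} Let $y\in F(x)$ and $x_t:=x+t(x'-x)$. The set of $t\in[0,1]$ with $d(y,F(x_t))\le\beta t\|x'-x\|$ is closed and contains $0$. If its maximum $t$ were less than $1$, we could increase it by applying (\ref{lower}) at $x_t$ to a point of $F(x_t)$ nearest to $y$. Thus $d(y,F(x'))\le\beta\|x'-x\|$, and the roles of $x$ and $x'$ can be exchanged.
\end{proof}

\begin{proposition}\label{mixed}
Suppose that, for every $x\in X$, either $F(x)$ is convex or $F$ is lower pointwise nonexpansive at $x$. Then $\Fix(F)\neq\varnothing$.
\end{proposition}

\begin{proof}
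Assume first that (\ref{lower}) holds on $U$ with some $\beta<1$. For $\lambda\in[0,1]$, let
\[
G_\lambda(x):=\lambda F(x)+(1-\lambda)\,\cco F(x)\subseteq\cco F(x).
\]
The set of $\lambda$ for which $G_\lambda$ has a fixed point is closed, and it contains $0$. Let $\lambda$ be its maximum and let $x\in G_\lambda(x)$. If $\lambda=1$ or $x\notin U$, then $x\in F(x)$.

Otherwise, choose $r>0$ with $D:=X\cap B_r(x)\subseteq U$, and $\mu\in(\lambda,1]$ with $d(x,G_\mu(x))\le(1-\beta)r$. Convex hulls and convex combinations do not increase Hausdorff distances, so by Lemma \ref{open} the map $G_\mu$ is a contraction of modulus $\beta$ on $D$. Let $x_0:=x$, and let $x_{j+1}$ be a point of $G_\mu(x_j)$ nearest to $x_j$. By induction, $\|x_{j+1}-x_j\|\le\beta^j(1-\beta)r$ and $x_{j+1}\in D$. The limit is a fixed point of $G_\mu$, contradicting the choice of $\lambda$.

In general, fix $\bar x\in X$ and $\epsilon\in(0,1)$. The first part applies to $(1-\epsilon)F+\epsilon\bar x$ and gives $x_\epsilon$ with $d(x_\epsilon,F(x_\epsilon))\le\epsilon\diam X$. Any limit point as $\epsilon\to0$ lies in $\Fix(F)$.
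\end{proof}

The linear structure can be replaced by a curvature condition. The next result covers, for example, compact metric trees.

\begin{corollary}
Proposition \ref{mixed} remains true if $X$ is replaced by a compact CAT(0) metric space $Y$, with convexity understood along geodesics.
\end{corollary}

\begin{proof}
The probability measures on $Y$, with the Kantorovich distance, form a compact convex subset $P(Y)$ of a normed space, and $y\mapsto\delta_y$ is an isometry. By Sturm (2003), there is a $1$-Lipschitz map $b:P(Y)\to Y$ such that $b(\mu)\in A$ whenever $\mu$ is supported in a closed convex set $A$. Midpoints in $Y$ vary continuously, so $U$ is open as in Lemma \ref{open}(a). Define $\widehat F(\mu):=\{\delta_y:y\in F(b(\mu))\}$ if $b(\mu)\in U$, and $\widehat F(\mu):=P(F(b(\mu)))$ otherwise. This map has a closed graph. It is lower pointwise nonexpansive in the first case and has a convex value in the second. It therefore has a fixed point $\mu$, and in both cases $b(\mu)\in F(b(\mu))$.
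\end{proof}

The following examples show the limits of this section and the next. The first two are variants of a classical example going back to Strother (1953).

\begin{example}\label{sharp}\normalfont
Let $X$ be the unit disc in the plane, and let $\alpha:[0,1]\to[0,\pi)$ be continuous with $\alpha(0)=0<\alpha(1)$. Let $F(x)$ be the set of unit vectors that form an angle of at least $\alpha(\|x\|)$ with $x$, and let $F(0)$ be the unit circle. This map is continuous and has no fixed point.

\textit{(a)} Take $\alpha(t)=\epsilon\max\{0,t-\rho\}$ with $\epsilon,\rho\in(0,1)$. Then $F$ is constant for $\|x\|\le\rho$, and at every $x$,
\[
\limsup_{x'\to x}\frac{H(F(x),F(x'))}{\|x'-x\|}\le\epsilon+\frac1\rho .
\]
Thus no constant $\beta>1$ in (\ref{lower}) guarantees a fixed point.

\textit{(b)} Take $\alpha(t)=t^2$. Then $F(x)$ is an arc for $x\neq0$, while $H(F(0),F(x'))\le\|x'\|^2$. Thus ``convex'' cannot be replaced by ``contractible'' in Proposition \ref{mixed}, although it can in Kakutani's theorem.

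\textit{(c)} On $[0,1]$, let $F(x)=\{1\}$ for $x<1/2$, $F(1/2)=\{0,1\}$, and $F(x)=\{0\}$ for $x>1/2$. For every $x$ we have $F(x')\subseteq F(x)$ when $x'$ is near $x$, but there is no fixed point. Thus the other half of the Hausdorff distance cannot take the place of (\ref{lower}).
\end{example}

\section{Fixed Points of Maps that Are Contractive at Their Spurious Points}

We now drop all assumptions, other than the closed graph, at the points that are not spurious. The following is our main result.

\begin{theorem}\label{main}
Let $X$ be a nonempty compact convex subset of a normed space and let $F:X\to K(X)$ have a closed graph. Suppose there are $\beta<1$ and an integer $m\ge1$ such that, at every spurious point $x$, the map $F$ is a lower pointwise contraction of modulus $\beta$ and $\dim F(x)\le m$. Then $\Fix(F)\neq\varnothing$. Moreover, every relaxed fixed point is joined to a fixed point by a rectifiable path in $\Rel(F)$.
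\end{theorem}

To see the difficulty, write a spurious point as an average of points in its value and change the weights slightly. Kakutani's theorem gives a relaxed fixed point nearby, but each of the averaged points may split into several. We undo this splitting by a downward induction on dimension. If the new points span a larger affine space, the induction hypothesis lets us move the weights among them. If they do not, the splitting can be absorbed by further changes in the weights, and these cancel on average up to second order.

Assume the hypotheses of the theorem, and let $V$ be the set of spurious points. It is relatively open in $\Rel(F)$. For $w\in\R^N$ and $y=(y_1,\dots,y_N)\in X^N$, write $w\cdot y:=\sum_iw_iy_i$. Let $\|y-y'\|_\infty:=\max_i\|y_i-y_i'\|$ and $\rank y:=\dim\{y_1,\dots,y_N\}$. The rank cannot decrease under small perturbations of $y$. Let $\Delta_N$ be the set of probability vectors in $\R^N$, and let $\R^N_0:=\{h\in\R^N:\sum_ih_i=0\}$.

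\begin{definition}
A \textbf{representation} is a pair $(w,y)\in\Delta_N\times X^N$ such that $y_i\in F(w\cdot y)$ for all $i$. Its \textbf{center} is $w\cdot y$. It is \textbf{regular} if its center lies in $V$ and $w_i>0$ for all $i$.
\end{definition}

The representations of length $N$ form a compact set $S_N$. Their centers lie in $\Rel(F)$, so the regular ones form a relatively open subset of $S_N$. For $0\le k\le m+1$, consider the following property.

\begin{quote}
$(P_k)$ There is a constant $C\ge1$ such that, for every $N$, every regular $(w,y)\in S_N$ with $\rank y\ge k$, every $h\in\R^N_0$, every $a>\|h\cdot y\|$, and all sufficiently small $t>0$, there is a representation $(w+th,y')$ with $\|y'-y\|_\infty\le Cat$.
\end{quote}

Regular representations have rank at most $m$, so $(P_{m+1})$ holds vacuously. Our aim is $(P_0)$. We first pass from small changes in the weights to large ones.

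\begin{lemma}\label{continue}
Suppose $(P_k)$ holds with constant $C$. Let $(w,y)\in S_N$ have positive weights, let $w+h\in\Delta_N$, and let $a>\|h\cdot y\|$. Then there is a representation $(w+th,y')$ with $0\le t\le1$ and $\|y'-y\|_\infty\le e^{2C}a$ for which at least one of the following holds: (i) $t=1$; (ii) $\rank y'<k$; (iii) the center is not in $V$.
\end{lemma}

\begin{proof}
Let $\psi(t):=a(e^{2Ct}-1)/2$. This function is convex and $\psi'=C(a+2\psi)$. Since $S_N$ is compact, there is a largest $t\in[0,1]$ for which some representation $(w+th,y')$ satisfies $\|y'-y\|_\infty\le\psi(t)$. Suppose that (i)--(iii) all fail. Then this representation is regular and has rank at least $k$. As $\sum_i|h_i|\le2$, we have $\|h\cdot y'\|<a+2\psi(t)$. By $(P_k)$, for small $\tau>0$ there is a representation $(w+(t+\tau)h,y'')$ with
\[
\|y''-y\|_\infty\le\psi(t)+C(a+2\psi(t))\tau\le\psi(t+\tau).
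\]
This contradicts the choice of $t$.
\end{proof}

The next lemma shows that, one rank lower, the weights can be moved in a prescribed direction on average.

\begin{lemma}\label{average}
Suppose $(P_{k+1})$ holds with constant $C$, and let $M:=(1+2e^{2C})/(1-\beta)$. Let $(w,y)\in S_N$ be regular with $\rank y\ge k$, let $h\in\R^N_0$, and let $a>\|h\cdot y\|$. Then, for all sufficiently small $s>0$, there are finitely many representations $(w^j,z^j)\in S_N$ and a probability vector $(p_j)$ such that
\begin{equation}\label{mean}
\|z^j-y\|_\infty\le Mas,\qquad w^j=w+O(s),\qquad \sum_jp_jw^j=w+sh+O(s^2).
\end{equation}
The implied constants may depend on $w,y,h,a$, but not on $s$ or $j$.
\end{lemma}

\begin{proof}
If $\rank y>k$, then $(P_{k+1})$ provides a single representation with these properties, since $M\ge C$. We therefore assume that $\rank y=k$. Let
\[
x:=w\cdot y,\qquad w':=w+sh,\qquad r:=\frac{as}{1-\beta},\qquad D:=X\cap B_r(x).
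\]
Take $s$ so small that $w'$ is positive, that (\ref{lower}) holds on $D$ for each of $y_1,\dots,y_N$, and that
\begin{equation}\label{inV}
\Rel(F)\cap B_{(M+1)as}(x)\subseteq V.
\end{equation}

\textit{Step 1: a nearby relaxed fixed point.} For $x'\in D$, the sets $A_i(x'):=F(x')\cap B_{\beta r}(y_i)$ are nonempty by (\ref{lower}), and each $A_i$ has a closed graph. Define
\[
T(x'):=\sum_iw_i'\,\cco A_i(x')\subseteq\cco F(x').
\]
Every point of $T(x')$ lies within $\beta r$ of $w'\cdot y$, and hence within $\beta r+as=r$ of $x$. By Kakutani's theorem there is $x'\in D$ with $x'\in T(x')$. This is a relaxed fixed point of $F$, so $x'\in V$ by (\ref{inV}). In particular, the compact sets $A_i(x')$ are finite-dimensional and their convex hulls are closed. The product of these hulls is the convex hull of the product. Thus there are tuples $y^1,\dots,y^q\in\prod_iA_i(x')$ and positive numbers $c_j$ with sum $1$ such that
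\[
x'=\sum_{j=1}^qc_j\,w'\cdot y^j .
\]

\textit{Step 2: moving the weight to one tuple.} The $qN$ points $y_i^j$, with the positive weights $c_jw_i'$, form a representation with center $x'$. We apply Lemma \ref{continue} to it, using $(P_{k+1})$. The target weights are $w_i'$ on $y_i^1$ and zero on all other points. The vector called $h\cdot y$ in that lemma is now $w'\cdot y^1-x'$, whose norm is at most $2\beta r<2r$.

We obtain $t\in[0,1]$, the probability vector $p:=(1-t)c+t(1,0,\dots,0)$, and tuples $z^1,\dots,z^q\in X^N$ such that
\begin{equation}\label{big}
z_i^j\in F(x'')\ \text{ for all }i,j,\qquad\text{where }x'':=\sum_jp_j\,w'\cdot z^j .
\end{equation}
They satisfy $\|z^j-y\|_\infty\le\beta r+2e^{2C}r\le Mas$. Hence $\|x''-x\|\le(M+1)as$, and (\ref{inV}) excludes alternative (iii). If (i) holds, then $(w',z^1)$ is a representation, and it alone satisfies (\ref{mean}). In the remaining case (ii), the affine hull of all the points $z_i^j$ is a translate of a linear space $L$ of dimension at most $k$.

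\textit{Step 3: absorbing the splitting.} Renumber so that $y_1,\dots,y_{k+1}$ are affinely independent. Let $\Theta$ be the $k$-dimensional space of those $\theta\in\R^N_0$ with $\theta_i=0$ for $i>k+1$. There is $\kappa>0$, depending only on $y$, such that
\begin{equation}\label{kappa}
\|\theta\cdot y\|\ge2\kappa\sum_i|\theta_i|\qquad\text{for all }\theta\in\Theta .
\end{equation}
Once $Mas\le\kappa$, we have $\|\theta\cdot z^j\|\ge\kappa\sum_i|\theta_i|$ for every $j$. The linear map $\theta\mapsto\theta\cdot z^j$ from $\Theta$ to $L$ is then injective, and therefore onto. Since $x''-w'\cdot z^j\in L$, there is $\theta^j\in\Theta$ with
\begin{equation}\label{theta}
\theta^j\cdot z^j=x''-w'\cdot z^j .
\end{equation}
The right side has norm at most $2Mas$, so $\theta^j=O(s)$. Let $w^j:=w'+\theta^j$. For small $s$ this is a probability vector, and $w^j\cdot z^j=x''$. By (\ref{big}), each $(w^j,z^j)$ is a representation.

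Finally, (\ref{big}) and (\ref{theta}) give $\sum_jp_j\,\theta^j\cdot z^j=0$. Therefore
\[
\Big(\sum_jp_j\theta^j\Big)\cdot y=\sum_jp_j\,\theta^j\cdot(y-z^j)=O(s^2).
\]
By (\ref{kappa}), $\sum_jp_j\theta^j=O(s^2)$, which is the last assertion in (\ref{mean}).
\end{proof}

We next turn a move on average into an exact move. The penalized minimization used for this is a standard device, in the manner of Ekeland (1974).

\begin{lemma}\label{induct}
For $0\le k\le m$, property $(P_{k+1})$ implies $(P_k)$.
\end{lemma}

\begin{proof}
Let $M$ be as in Lemma \ref{average}, and let $(w,y)$, $h$, and $a$ be as in $(P_k)$. The space $\{g\cdot y:g\in\R^N_0\}$ has dimension at most $m$. By the theorem of John (1948), it carries a Euclidean norm $\|\cdot\|_2$ with $\|v\|\le\|v\|_2\le\sqrt m\,\|v\|$. Define a Euclidean norm on $\R^N_0$ by
\[
|g|^2:=\|g\cdot y\|_2^2+\delta\sum_ig_i^2,
\]
where $\delta>0$ is so small that $|h|\le\sqrt m\,a$. Since $\|g\cdot y\|\le|g|$, all $\hat y$ close enough to $y$ satisfy
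\begin{equation}\label{two}
\|g\cdot\hat y\|<2|g|\qquad\text{for all nonzero }g\in\R^N_0 .
\end{equation}

For $t>0$, let $w^*:=w+th$, and let $(\hat w,\hat y)$ minimize
\[
\Phi(\tilde w,\tilde y):=|\tilde w-w^*|+\frac{1}{3M}\|\tilde y-y\|_\infty
\]
over $S_N$. As $\Phi(w,y)=t|h|$, we have $|\hat w-w|\le2t|h|$ and $\|\hat y-y\|_\infty\le3Mt|h|$. Thus, for all sufficiently small $t$, the representation $(\hat w,\hat y)$ is regular, has rank at least $k$, and satisfies (\ref{two}). Fix such a $t$.

Suppose that $g:=w^*-\hat w\neq0$. Apply Lemma \ref{average} to $(\hat w,\hat y)$, with $g$ in place of $h$ and $2|g|$ in place of $a$. Expanding the square of $w^j-w^*=(w^j-\hat w)-g$ and using (\ref{mean}), we get
\[
\sum_jp_j|w^j-w^*|^2=(1-2s)|g|^2+O(s^2).
\]
Hence $|w^j-w^*|\le(1-s)|g|+O(s^2)$ for at least one $j$. Since $\|z^j-\hat y\|_\infty\le2M|g|s$, this $j$ satisfies
\[
\Phi(w^j,z^j)\le\Phi(\hat w,\hat y)-s|g|+\tfrac23s|g|+O(s^2).
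\]
For small $s$ this contradicts minimality. We conclude that $\hat w=w+th$ and $\|\hat y-y\|_\infty\le3M\sqrt m\,at$. Thus $(P_k)$ holds with the constant $3M\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{induct}, property $(P_0)$ holds with some constant $C$. Since $\Rel(F)\neq\varnothing$, it is enough to join a given $x\in V$ to a fixed point. As $F(x)$ is finite-dimensional, $x$ is the center of a regular representation $(w,y)$. Let $h:=(1,0,\dots,0)-w$. For every $y'\in X^N$ we have $\|h\cdot y'\|\le\diam X$, and $\diam X>0$ because $V\ne\varnothing$.

Fix $n\ge1$. Apply Lemma \ref{continue} up to $n$ times in succession, with $k=0$, the increment $h/n$, and $a:=2\diam X/n$. Stop as soon as the center leaves $V$. Alternative (ii) is impossible, so until then each application completes its increment. The weights are positive before the last step. If all $n$ increments are completed, the weights are $(1,0,\dots,0)$ and the center belongs to its own value. In either case we end at a fixed point.

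Each step moves the center by at most $(e^{2C}+1)a=\ell/n$, where $\ell:=2(e^{2C}+1)\diam X$. Repeating the last center if necessary, we obtain $x=x_0,x_1,\dots,x_n$ in $\Rel(F)$ with $x_n\in\Fix(F)$ and $\|x_{i+1}-x_i\|\le\ell/n$. The polygonal paths through these points are $\ell$-Lipschitz maps from $[0,1]$ to $X$. By the Arzel\`a-Ascoli theorem, a subsequence converges uniformly as $n\to\infty$. Since $\Rel(F)$ and $\Fix(F)$ are closed, the limit is a rectifiable path in $\Rel(F)$ from $x$ to a fixed point.
\end{proof}

In inner product spaces, the theorem also allows arbitrarily strong reactions, provided they do not point too far in the direction of the move.

\begin{corollary}\label{onesided}
Let the norm come from an inner product. Suppose there are $\beta<1$ and $\Lambda,m<\infty$ such that at every spurious point $x$ we have $\dim F(x)\le m$ and the following holds: for each $y\in F(x)$ and all $x'$ sufficiently near $x$, there is $y'\in F(x')$ with
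\[
\|y'-y\|\le\Lambda\|x'-x\|\quad\text{and}\quad\langle y'-y,x'-x\rangle\le\beta\|x'-x\|^2 .
\]
Then $\Fix(F)\neq\varnothing$.
\end{corollary}

\begin{proof}
For $\tau\in(0,1)$, the map $x\mapsto(1-\tau)x+\tau F(x)$ has the same fixed points and spurious points as $F$. At the latter it satisfies (\ref{lower}) with a constant whose square is $(1-\tau)^2+2\tau(1-\tau)\beta+\tau^2\Lambda^2$. This is less than $1$ for small $\tau$.
\end{proof}

We now turn to values of unrestricted dimension. A smaller modulus then permits a direct argument.

\begin{proposition}\label{small}
Suppose that every spurious point $x$ has a neighborhood on which (\ref{lower}) holds for all $y\in F(x)$, with some $\beta=\beta_x<1/3$. Then $\Fix(F)\neq\varnothing$. If the norm comes from an inner product, $\beta_x<1/\sqrt2$ is sufficient.
\end{proposition}

\begin{proof}
Minimize $\|y-x\|$ over $x\in\Rel(F)$ and $y\in F(x)$, and suppose that $u:=y-x\neq0$ at a minimizer. Then $x$ is spurious. For small $s>0$, let $z:=x+su\in\cco F(x)$ and $r:=s\|u\|/(1-\beta)$. The distance to a convex set is a convex function, so (\ref{lower}) gives $d(z,\cco F(x'))\le\beta\|x'-x\|$ on $D:=X\cap B_r(x)$. Thus
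\[
x'\mapsto\cco F(x')\cap B_{\beta\|x'-x\|}(z)
\]
maps $D$ to $K(D)$, and it has convex values and a closed graph. Let $x'=x+v$ be a fixed point of this map. Then $x'\in\Rel(F)$, $\|v-su\|\le\beta\|v\|$, and $0<\|v\|\le r$. By minimality and (\ref{lower}),
\begin{equation}\label{descent}
\|u\|\le d(x',F(x'))\le\|u-v\|+\beta\|v\| .
\end{equation}
The right side is at most $(1-s)\|u\|+2\beta r$, which is less than $\|u\|$ if $\beta<1/3$.

In an inner product space, squaring $\|v-su\|\le\beta\|v\|$ gives
\[
2s\langle u,v\rangle\ge(1-\beta^2)\|v\|^2+s^2\|u\|^2\ge2s\sqrt{1-\beta^2}\,\|u\|\|v\| .
\]
Hence $\|u-v\|\le\|u\|-\sqrt{1-\beta^2}\,\|v\|+\|v\|^2/(2\|u\|)$. For $\beta<1/\sqrt2$ and small $s$, this again contradicts (\ref{descent}).
\end{proof}

The dimension bound cannot simply be deleted from Theorem \ref{main}, because its second conclusion then fails.

\begin{example}\normalfont
In $\ell^2$, let $p_0:=0$ and $p_n:=e_n/n$, let $X:=\cco\{p_0,p_1,\dots\}$, and let $x^*:=\sum_{n\ge1}2^{-n}p_n$. The positive numbers $\delta_n:=\frac12d(x^*,\co\{p_0,\dots,p_n\})$ decrease to $0$. Define
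\[
F(x):=\{p_0\}\cup\{p_n:n\ge1,\ \|x-x^*\|\le\delta_n\}.
\]
The graph is closed. If $x\neq x^*$, then $F(x)=\{p_0,\dots,p_n\}$ for some $n$, and $x\notin\co F(x)$ when $n\ge1$. Thus $\Rel(F)=\{p_0,x^*\}$. At the only spurious point, $x^*$, condition (\ref{lower}) holds with $\beta=0$, but no path in $\Rel(F)$ joins $x^*$ to a fixed point.
\end{example}

We do not know whether the constants in Proposition \ref{small} can be raised to $1$, or whether the modulus in Theorem \ref{main} may depend on the point.

\section{An Application: Pure-Strategy Nash Equilibria without Quasiconcavity}

Consider a game $\Gamma$ with players $i=1,\dots,n$, nonempty compact metric strategy spaces $A_i$, and payoffs $u_i$. Suppose that player $j$ affects the others through a continuous statistic $\varphi_j:A_j\to X_j$, where $X_j$ is a compact convex subset of a normed space. That is,
\[
u_i(a_1,\dots,a_n)=v_i\big(a_i,(\varphi_j(a_j))_{j\neq i}\big)
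\]
for some continuous $v_i:A_i\times\prod_{j\neq i}X_j\to\R$. Give $X:=X_1\times\dots\times X_n$ any norm that induces the product topology. For $\mathbf x\in X$, let
\[
BR_i(\mathbf x):=\arg\max_{a_i\in A_i}v_i(a_i,\mathbf x_{-i}),\qquad R(\mathbf x):=\prod_{i=1}^n\varphi_i(BR_i(\mathbf x)).
\]
By the maximum theorem, $R:X\to K(X)$ has a closed graph. If $\mathbf x\in R(\mathbf x)$, there are $a_i\in BR_i(\mathbf x)$ with $\varphi_i(a_i)=x_i$, and these form a pure Nash equilibrium. We call the points of $\Rel(R)$ \textbf{relaxed equilibria}. They are the equilibria of the convexified game, in which each player is replaced by a population that is felt only through its average statistic.

If the $A_i$ are convex, we may take each $\varphi_i$ to be the identity, and $R$ is the usual best response. If the payoffs are polynomials on compact subsets of Euclidean spaces, we may take $\varphi_i$ to be a finite list of monomials and $v_i$ to be the expected payoff. The relaxed equilibria are then the moment vectors of the mixed equilibria. Theorem \ref{main} and Propositions \ref{mixed} and \ref{small}, applied to $R$, yield the following.

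\begin{corollary}\label{games}
The game $\Gamma$ has a pure Nash equilibrium under any one of these conditions: (a) $X$ is finite-dimensional and, for some $\beta<1$, $R$ is a lower pointwise contraction of modulus $\beta$ at every spurious relaxed equilibrium; (b) $R$ is lower pointwise nonexpansive wherever its value is not convex; (c) at every spurious relaxed equilibrium, $R$ is a pointwise contraction in the Hausdorff distance with modulus less than $1/3$ (less than $1/\sqrt2$ for an inner product norm).
\end{corollary}

No connectedness of the strategy spaces is required. Condition (a) does require that each best response at a spurious equilibrium survive small changes in the profile, and this is what fails in matching pennies. The bound on $\beta$ cannot be raised above $1$. Indeed, let two players choose points of the disc, with payoffs $-d(a_1,F(a_2))$ and $-\|a_2-a_1\|$, where $F$ is as in Example \ref{sharp}(a). In the maximum norm, the best response satisfies (\ref{lower}) with $\beta$ as close to $1$ as we wish, and there is no pure equilibrium.

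Finally, condition (a) can be verified from the payoffs. Let $A_i=X_i$ be finite-dimensional, let $\varphi_i$ be the identity, and use the maximum of the players' norms. Write $D_i(b,a;\mathbf x):=u_i(b,\mathbf x_{-i})-u_i(a,\mathbf x_{-i})$ for the gain from switching from $a$ to $b$.

\begin{corollary}
In this setting, fix $\beta<1$. Suppose that for each spurious relaxed equilibrium $\mathbf x$ there are $\alpha_i>0$ such that, for all $\mathbf x'$ near $\mathbf x$, all $i$, all $a\in BR_i(\mathbf x)$, and all $b\in BR_i(\mathbf x')$,
\begin{gather*}
D_i(b,a;\mathbf x')\ge\alpha_i\,d(a,BR_i(\mathbf x'))^2,\\
D_i(b,a;\mathbf x')-D_i(b,a;\mathbf x)\le\beta\alpha_i\|b-a\|\,\|\mathbf x'-\mathbf x\| .
\end{gather*}
Then $\Gamma$ has a pure Nash equilibrium.
\end{corollary}

\begin{proof}
Choose $b\in BR_i(\mathbf x')$ nearest to $a$. Since $D_i(b,a;\mathbf x)\le0$, the two inequalities give $\|b-a\|\le\beta\|\mathbf x'-\mathbf x\|$. Thus Corollary \ref{games}(a) applies.
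\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Benko, M. (2021). On inner calmness*, generalized calculus, and derivatives of the normal cone mapping. \textit{J. Nonsmooth Anal. Optim.} 2. arXiv:1910.13309.
\item Ciesielski, K. C., and J. Jasinski (2016). On fixed points of locally and pointwise contracting maps. \textit{Topology Appl.} 204, 70--78.
\item Cubiotti, P., and B. Di Bella (2001). A generalization of the Schauder fixed point theorem via multivalued contractions. \textit{Comment. Math. Univ. Carolin.} 42, 637--640.
\item Eilenberg, S., and D. Montgomery (1946). Fixed point theorems for multi-valued transformations. \textit{Amer. J. Math.} 68, 214--222.
\item Ekeland, I. (1974). On the variational principle. \textit{J. Math. Anal. Appl.} 47, 324--353.
\item Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. \textit{Proc. Nat. Acad. Sci. U.S.A.} 38, 121--126.
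\item Frigon, M., and A. Granas (1994). R\'esultats du type de Leray-Schauder pour des contractions multivoques. \textit{Topol. Methods Nonlinear Anal.} 4, 197--208.
\item Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \textit{Proc. Amer. Math. Soc.} 3, 170--174.
\item Herings, P. J.-J., G. van der Laan, D. Talman, and Z. Yang (2008). A fixed point theorem for discontinuous functions. \textit{Oper. Res. Lett.} 36, 89--93.
\item Hu, T., and W. A. Kirk (1978). Local contractions in metric spaces. \textit{Proc. Amer. Math. Soc.} 68, 121--124.
\item John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In \textit{Studies and Essays Presented to R. Courant}, Interscience, 187--204.
\item Jungck, G. (1982). Local radial contractions: a counter-example. \textit{Houston J. Math.} 8, 501--506.
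\item Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. \textit{Duke Math. J.} 8, 457--459.
\item Loch-Temzelides, T. (2022). On fixed points of locally and pointwise contractive set-valued maps with an application to the existence of Nash equilibrium in games. arXiv preprint, November 2022.
\item Nadler, S. B., Jr. (1969). Multi-valued contraction mappings. \textit{Pacific J. Math.} 30, 475--488.
\item Olech, C. (1975). Existence of solutions of non-convex orientor fields. \textit{Boll. Un. Mat. Ital.} (4) 11, 189--197.
\item Shmalo, Y. (2018). Combinatorial proof of Kakutani's fixed point theorem. arXiv:1811.08454.
\item Strother, W. L. (1953). On an open question concerning fixed points. \textit{Proc. Amer. Math. Soc.} 4, 988--993.
\item Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \textit{Contemp. Math.} 338, 357--390.
\end{list}

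\end{document}
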